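\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\,\mathrm{polylog}}

\title{The cost of additional stages in approximation schemes\\ for flowshops under makespan constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $(m,k)$-Flowshop-Packing problem, one selects a most profitable set of jobs that $m$ parallel $k$-stage flowshops can finish by a hard deadline. Tong, Xu and Zhang studied approximation schemes for $k=2$. We ask how the running time of such a scheme has to grow with $k$. We give a $(1-\epsilon)$-approximation that runs in time $|I|^{mE}$ on an instance of size $|I|$, where $E=\min\{(k/\epsilon)^{O(k)},k^{O(1/\epsilon)}\}$. Under the Satisfiability Hypothesis, both forms of this exponent are necessary for a single flowshop, even if an extra factor $2^{\poly(k/\epsilon)}$ is allowed. The exponent must be $(1/\epsilon)^{\Omega(k)}$ for each fixed $k\ge 8$, and $k^{\Omega(1/\epsilon)}$ for each sufficiently small fixed $\epsilon$. When $k=1/\epsilon$, the same hypothesis forces a running time doubly exponential in $1/\epsilon$. Without any hypothesis, we show that in the first two ranges a near-optimal schedule needs, in the worst case, $(1/\epsilon)^{\Theta(k)}$ and $k^{\Theta(1/\epsilon)}$ instants, respectively, at which jobs move between stages.
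\end{abstract}

\section{Introduction}

We consider $m$ identical flowshops, each a line of $k$ machines, and $n$ jobs with profits. A selected job is sent to one flowshop and visits its machines in order. The \emph{$(m,k)$-Flowshop-Packing} problem asks for a most profitable set of jobs that can be completed by time $1$.

The case $m=1$, $k=2$ goes back to Dawande et al.~\cite{DGR}. Chen et al.~\cite{CHG} introduced parallel two-stage flowshops with a deadline as a model of cloud servers that first read data and then transmit it. If a server must also decode, filter or encrypt the data, the number of stages grows.

A \emph{$(1-\epsilon)$-approximation} returns a feasible schedule with at least $1-\epsilon$ times the optimal profit. A \emph{polynomial-time approximation scheme} (PTAS) does so in polynomial time for each fixed $\epsilon>0$. We write $|I|$ for the encoding length of an instance, and call the power of $|I|$ in a running time its \emph{exponent}.

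Tong, Xu and Zhang~\cite{TXZ} proposed a PTAS for $k=2$ and fixed $m$ (see also Remark~\ref{rem}). They use Johnson's rule~\cite{Joh} to treat each flowshop as a knapsack constraint, guess the most profitable jobs, and round a linear program. Their approach raises a question that, to our knowledge, has not been considered.
\begin{quote}
\emph{Does an additional stage cost an approximation scheme as little as an additional knapsack constraint?}
\end{quote}
There are reasons to expect so. With $k$ knapsack constraints, the exponent $O(k/\epsilon)$ suffices~\cite{FC}. For makespan minimization on a $k$-stage flowshop, the exponent can be made independent of both $k$ and $\epsilon$~\cite{JSS}.

We show that stages are far more expensive, and determine the form of the dependence. Table~\ref{tab} lists the results. The lower bounds assume the Satisfiability Hypothesis (SH) of Stearns and Hunt~\cite{SH}, which is stated in Section~\ref{sec:pre}. They hold with strictly positive processing times. In the first two rows, the bounds agree up to the constant in the top exponent. In the third, the top exponents differ by a factor $O(\log(1/\epsilon))$.

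\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{Time needed for a $(1-\epsilon)$-approximation on one flowshop. Here $c>0$ is an absolute constant and $C$ is any constant. For $m$ flowshops, the achieved exponents are multiplied by $m$.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Range & Achieved (Theorem~\ref{thm:ptas}) & Impossible under SH (Theorem~\ref{thm:lower})\\ \hline
fixed $k\ge 8$, $\epsilon\to0$ & $|I|^{(1/\epsilon)^{O(k)}}$ & $2^{(1/\epsilon)^C}\,|I|^{(1/\epsilon)^{ck}}$\\ \hline
fixed $\epsilon\le c$, $k\to\infty$ & $|I|^{k^{O(1/\epsilon)}}$ & $2^{k^C}\,|I|^{k^{c/\epsilon}}$\\ \hline
$k=1/\epsilon\to\infty$ & $|I|^{(1/\epsilon)^{O(1/\epsilon)}}$ & $2^{2^{C/\epsilon}}\,|I|^{2^{c/\epsilon}}$\\ \hline
\end{tabular}
\end{table}

Both columns come from one combinatorial quantity: the number of instants at which a near-optimal schedule has to move jobs between stages. In the first two ranges, its worst-case value is $(1/\epsilon)^{\Theta(k)}$ and $k^{\Theta(1/\epsilon)}$, with no complexity assumption (Theorems~\ref{thm:few} and~\ref{thm:many}).

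For the upper bound, we repeatedly pin the operations that prevent us from creating idle time, until the remaining obstacles are cheap enough to discard. The usual analysis of such a process gives a bound exponential in $1/\epsilon$. We show that it can be made polynomial in $1/\epsilon$ for fixed $k$, because at most $k$ operations run at once.

For the lower bound, we build a gadget that splits a time window into many smaller ones and confines each job to one of them. The gadget can be paid for either with accuracy or with stages. Nesting it gives exponentially many windows, most of which survive the loss of an $\epsilon$ fraction of the profit. We then use the windows to encode the variables of a constraint satisfaction problem.

\paragraph{Organization}
Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} fixes the model and the tools. Section~\ref{sec:up} contains the algorithm and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:con} lists what remains open.

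\section{Related Work}\label{sec:rel}

\paragraph{Multi-stage flowshop scheduling}
Makespan minimization is polynomial for two stages~\cite{Joh} and strongly NP-hard for three~\cite{GJS}. The latter proof uses auxiliary jobs to cut a machine's time into slots, as we do. Our slots must in addition tolerate the omission of some auxiliary jobs. For fixed $k$, Hall~\cite{Hal} gave a PTAS, Jansen et al.~\cite{JSS} a linear-time scheme, and Gong et al.~\cite{GLM} a PTAS for arbitrarily many parallel flowshops. For unbounded $k$, Ma et al.~\cite{MHC} recently showed that the best ratio is $\Theta(\log k)$ unless $\mathrm{P}=\mathrm{NP}$. These algorithms exceed the optimal makespan, which a hard deadline forbids. We borrow from this literature the pigeonhole argument that finds a negligible class of intermediate jobs~\cite{SW,JSS}. For profit maximization with individual time windows, Ben Yamin et al.~\cite{BLS} gave a pseudo-polynomial algorithm that loses a factor $2k+1$.

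\paragraph{The running time of approximation schemes}
Guessing the most profitable items and rounding a basic solution is the method of Frieze and Clarke~\cite{FC} for multidimensional knapsack. It is used in~\cite{TXZ} and in the last step of our algorithm. Lower bounds for multidimensional knapsack were proved by Kulik and Shachnai~\cite{KS} and by Doron-Arad et al.~\cite{DKM}. From them we take the encoding of an equation by two opposite inequalities, and of several equations by the digits of one number. Conditional lower bounds with a dimension in the top exponent are known for vector scheduling~\cite{BOV} and for geometric packing and covering~\cite{CKO}. We know of no earlier bound of this kind for flowshops.

\section{Preliminary}\label{sec:pre}

Write $[n]=\{1,\dots,n\}$. Throughout, $k\ge2$, $0<\epsilon<1$ and, without loss of generality, $m\le n$.

\begin{definition}[The $(m,k)$-Flowshop-Packing problem]
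Each job $j$ in a set $\J$ of $n$ jobs has a profit $p_j\ge 0$ and $k$ non-preemptive operations of rational lengths $t_{j,1},\dots,t_{j,k}\ge0$. A schedule assigns some of the jobs to the $m$ flowshops. Operation $i$ of a job runs on machine $i$ of its flowshop, and starts no earlier than operation $i-1$ ends. Of any two operations on one machine, one must end no later than the other starts. Different machines may order the jobs differently. The schedule is \emph{feasible} if it lies in $[0,1]$. The goal is a feasible schedule of maximum total profit, denoted by $\OPT$.
\end{definition}

Thus an operation of length zero cannot be placed in the interior of another operation on the same machine. In other words, jobs do not skip machines.

\begin{definition}
A schedule \emph{has $Q$ transfer times} if there is a set $\Theta$ of at most $Q$ instants with the following property. For every two consecutive operations of a job, some point of $\Theta$ lies in the closed interval from the end of the first to the start of the second.
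\end{definition}

The next lemma lets us assume positive lengths in Section~\ref{sec:up} and use zero lengths in Section~\ref{sec:low}.

\begin{lemma}\label{lem:pos}
Every instance can be changed in polynomial time into one with positive lengths and the same feasible job sets. A feasible schedule of the new instance yields one of the old instance with the same jobs and no more transfer times.
\end{lemma}
\begin{proof}
Scale so that all lengths and the deadline $H$ are integers. Add $1/(2nk)$ to each length and $1/2$ to the deadline. For fixed machine orders, the least makespan is the length of a longest chain of operations, so it grows by at most $1/2$. Conversely, restore the old lengths and round all start times and transfer times down to integers. This preserves every inequality $x+t\le y$ with $t$ an integer.
\end{proof}

We also use the easy half of the two-stage makespan formula. Suppose jobs $1,\dots,b$ have lengths $\alpha_i$ and $\beta_i$ on two consecutive machines, and visit the first machine in this order. If all these operations lie in an interval of length $\Lambda$, then
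\begin{equation}\label{eq:path}
\sum_{i\le r}\alpha_i+\sum_{i\ge r}\beta_i\le\Lambda\qquad\text{for every } r\in[b].
\end{equation}

The \emph{Satisfiability Hypothesis}~\cite{SH} states that for no $\delta>0$ can satisfiability of CNF formulas of size $\nu$ be decided in deterministic time $2^{O(\nu^{1-\delta})}$. It is weaker than the Exponential Time Hypothesis, which we avoid because of its recently reported refutation; see~\cite{MIT}.

A \emph{binary CSP} is a multigraph whose vertices are variables over an alphabet and whose edges are constraints on pairs of labels. It has \emph{gap $\gamma$} if every labelling violates at least a $\gamma$ fraction of the constraints.

\begin{theorem}[Dinur~\cite{Din}]\label{thm:dinur}
There are absolute constants $\gamma_0,\gamma_1>0$ and $d_0$, and polynomial-time transformations that preserve satisfiability, as follows.
\begin{enumerate}
\item A CNF formula of size $\nu$ is turned into a binary CSP with at most $\nu\polylog(\nu)$ constraints over a fixed alphabet. If the formula is unsatisfiable, the CSP has gap $\gamma_0$.
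\item A binary CSP with $x$ constraints is turned into a $d_0$-regular one with at most $2x$ variables over the same alphabet. If the input has gap $\gamma$, the output has gap $\gamma_1\gamma$.
\end{enumerate}
\end{theorem}

\section{PTAS for the $(m,k)$-Flowshop-Packing problem}\label{sec:up}

In this section all lengths are positive, and
\[
\Phi=\min\{(k/\epsilon)^k,\;k^{1/\epsilon}\},\qquad q=\lceil 3/\epsilon\rceil,\qquad M=kq .
\]
Note that $\Phi\ge\max\{k,1/\epsilon\}$. We first show that $\Phi^{O(1)}$ transfer times suffice on each flowshop, and then optimize over such schedules.

\subsection{Schedules with few transfer times}

Fix a feasible schedule of profit $P$ on one flowshop. We identify an operation with its time interval, and define its \emph{weight} as the profit of its job. The total weight is $kP$.

Let $\Pi$ be a set of operations, called \emph{pinned}. Their endpoints, together with $0$ and $1$, are the \emph{breakpoints}. The breakpoints cut $[0,1]$ into \emph{pieces}. Two pieces belong to the same \emph{class} if they are covered by exactly the same pinned operations. Every pinned operation is therefore a union of classes.

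Lay the pieces of a class end to end, and cut the result into $M$ parts of equal length. Choose a part for which the unpinned operations contained in it have the least total weight. Call this part the \emph{reserve} of the class, and call its two ends \emph{marks}. An unpinned operation is \emph{bad} if its interior contains a breakpoint or a mark. We say that $\Pi$ is \emph{cheap} if the jobs with a bad operation have total profit at most $P/q$.

\begin{lemma}\label{lem:retime}
If $\Pi$ is cheap and defines $N$ pieces, then jobs of total profit at least $(1-2/q)P$ have a feasible schedule with $3kMN$ transfer times, including $0$ and $1$.
\end{lemma}
\begin{proof}
Discard every job that has a bad operation or an unpinned operation inside a reserve. An operation is contained in at most one part, so the loss is at most $P/q+kP/M=2P/q$. Keep the pieces as they are. Every remaining unpinned operation lies in one piece, and its interior avoids the reserves.

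Now change the time axis. From each piece, cut out its intersection with the reserve of its class. Then append to the piece an empty \emph{tail}, whose length is $1/M$ times the original length of the piece. Unpinned operations move with their piece, and pinned operations cover the same pieces as before. Each class keeps its total length. Hence every pinned operation keeps its length, and the horizon is still $1$. If one operation ended no later than another started, this remains true. So the schedule is feasible.

In a piece with a tail of length $u$, delay each unpinned operation on machine $i$ by $(i-1)u/k$. These operations stay in their piece, and those on one machine move together. The schedule is still feasible.

Let $\Theta$ consist of the breakpoints and, in each piece, a grid of spacing $u/k$ starting at its left end. The piece has length at most $(M+1)u$, so $|\Theta|\le k(M+1)N+1\le 3kMN$. Consider two consecutive operations of a job. If both are unpinned and lie in the same piece, they are at least $u/k$ apart, so a grid point separates them. Otherwise a breakpoint separates them.
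\end{proof}

\begin{lemma}\label{lem:pin}
There is a cheap set $\Pi$ that defines at most $\min\{(7k^2)^q,\;4M(18kM^2)^k\}$ pieces.
\end{lemma}
\begin{proof}
Both bounds come from a process that starts with $\Pi=\emptyset$ and enlarges $\Pi$ in rounds. Classes, reserves and marks are recomputed in each round.

\emph{Pinning jobs.} In each round, pin all operations of every job that has a bad operation. No job has a bad operation in two different rounds, so $\Pi$ is cheap in one of the first $q$ rounds. With $N$ pieces, there are at most $3N$ marks and interior breakpoints. Hence there are at most $3kN$ bad operations and at most $6k^2N$ new breakpoints. This gives the first bound.

\emph{Pinning operations.} In each round, pin only the bad operations. No operation is bad twice, and the total weight is $kP$. So $\Pi$ is cheap in one of the first $M$ rounds. It remains to count the pieces in these rounds.

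Consider a piece with $j\le2$ marks in its interior. A bad operation that meets its interior contains one of these marks or one of the two ends of the piece in its own interior. There are at most $4k$ such operations, so the piece is cut into at most $9k$ subpieces. Call a subpiece \emph{raised} if a newly pinned operation covers it, and \emph{flat} otherwise. The operations through the two ends cover a prefix and a suffix of the piece. Those through one mark cover a single interval. Therefore at most $j+1$ subpieces are flat.

The initial piece $[0,1]$ and every raised piece each start a new \emph{family}. A flat subpiece joins the family of the piece from which it came. In any round, the current members of a family are covered by the same pinned operations. They lie in one class, and so have at most two interior marks \emph{in total}. Thus a family grows by at most two members per round, and never has more than $2M$ current members.

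It follows that the members of one family give rise to at most $M\cdot 2M\cdot 9k=18kM^2$ new families over all rounds. Each of these is covered by strictly more pinned operations than its parent family. Since at most $k$ operations cover a piece, the tree of families has depth at most $k$. There are therefore at most $2(18kM^2)^k$ families, which gives the second bound.
\end{proof}

The two lemmas together prove the following.

\begin{theorem}\label{thm:few}
There is an explicit $Q=\Phi^{O(1)}$ such that every job set that is feasible on one $k$-stage flowshop has a subset with at least $1-2/q\ge1-\epsilon$ times its profit and a feasible schedule with $Q$ transfer times, including $0$ and $1$.
\end{theorem}

\subsection{Guessing and rounding}

A \emph{layout} gives each machine at most $2Q$ abstract \emph{blocks}. For each flowshop it also gives a relation $\prec$ on the blocks of that flowshop, which totally orders the blocks of each machine. There are at most $Z=2mkQ$ blocks in all. A \emph{route} is a sequence of blocks $B_1\prec\dots\prec B_k$, where $B_i$ is on machine $i$ of a common flowshop. Let $i(B)$ denote the stage of block $B$.

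We guess a layout, a nonempty set $\G$ of at most $qZ$ jobs, and a route $\rho_j$ for each $j\in\G$. Let $p_{\min}$ be the least profit in $\G$, and let $\J'=\{j\notin\G: p_j\le p_{\min}\}$. The linear program below has a variable $x_{j\rho}\ge0$ for each $j\in\J'$ and each route $\rho$. It also has variables $s_B,e_B$ for the start and end of each block.
\begin{align*}
\max\quad & \sum_{j\in\G}p_j+\sum_{j\in\J'}\sum_\rho p_jx_{j\rho} && \text{(LP)}\\
\text{s.t.}\quad & \sum_{j\in\G:\,B\in\rho_j}t_{j,i(B)}+\sum_{j\in\J'}\sum_{\rho\ni B}t_{j,i(B)}\,x_{j\rho}\le e_B-s_B && \text{for every block }B,\\
& \sum_\rho x_{j\rho}\le1 && \text{for every }j\in\J',\\
& 0\le s_B\le e_B\le 1 && \text{for every block }B,\\
& e_B\le s_{B'} && \text{whenever }B\prec B'.
\end{align*}
A solution with integral $x$ gives a feasible schedule: process the operations of each block $B$ consecutively in $[s_B,e_B]$.

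\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.} For every guess for which LP is feasible:
\begin{enumerate}
\item Solve LP, and fix all $s_B$ and $e_B$ at their optimal values.
\item Compute an optimal basic solution $x$ of the remaining program.
\item Schedule $\G$ and every job $j$ that has $x_{j\rho}=1$ for some $\rho$.
\end{enumerate}
Return the most profitable schedule found, or the empty schedule if there is none.}}
\end{center}

\begin{theorem}\label{thm:ptas}
Algorithm 1 is a $(1-\epsilon)$-approximation for $(m,k)$-Flowshop-Packing. Its running time is $|I|^{mE}$, where $E=\min\{(k/\epsilon)^{O(k)},k^{O(1/\epsilon)}\}$.
\end{theorem}
\begin{proof}
Assume $\OPT>0$. Apply Theorem~\ref{thm:few} to each flowshop of an optimal solution. This gives a schedule of profit $P'\ge(1-2/q)\OPT$.

On each machine, let every operation with a transfer time in its interior form a block by itself. Group the other operations by the interval between consecutive transfer times that contains them, and let each group form a block. A block extends from its first start to its last completion. There are at most $2Q$ blocks per machine, and their interiors are disjoint. Put $B\prec B'$ if $B$ ends no later than $B'$ starts. A transfer time that separates two consecutive operations of a job also separates their blocks. So every scheduled job follows a route.

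Consider the guess of this layout and of the $qZ$ most profitable scheduled jobs, with their routes. If fewer jobs are scheduled, guessing all of them already gives profit at least $P'$. Otherwise $p_{\min}\le P'/(qZ)$, and LP has value at least $P'$.

After slack variables are added, the program in Step 2 has at most $|\J'|+Z$ equations. A basic solution has at most this many positive variables. Each job in $\J'$ has a positive variable among its route variables and its slack, and a fractional job has at least two. Hence at most $Z$ jobs are fractional. The profit obtained is at least
\[
P'-Zp_{\min}\ge(1-1/q)(1-2/q)\OPT\ge(1-\epsilon)\OPT .
\]

There are $2^{O(mk^2Q^2)}$ layouts, each with at most $m(2Q)^k$ routes. For each layout there are at most $(nm(2Q)^k+1)^{qZ}$ choices of $\G$ and its routes. Each linear program has size polynomial in $|I|$ and $(2Q)^k$. The total time is $|I|^{m\Phi^{O(1)}}$.
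\end{proof}

\begin{remark}\label{rem}
We have not used the theorems of~\cite{TXZ}, because their analysis in the arXiv version has a gap. Their linear program imposes (\ref{eq:path}) only at the guessed critical job, and another job may be critical in its solution. For example, take unit profits, $N$ jobs with lengths $(\frac1{N+1},\frac1{N+1})$, two jobs $(0,1)$ and two jobs $(1,0)$. For every guess, one of these two pairs has coefficient zero in the constraint. Both jobs of that pair are then selected, which is infeasible. So the algorithm returns at most $1+1/\epsilon$ jobs, while $\OPT\ge N$. Theorem~\ref{thm:ptas} with $k=2$ confirms their conclusion that a PTAS exists, with a larger exponent.
\end{remark}

\section{Lower bounds for the $(1,k)$-Flowshop-Packing problem}\label{sec:low}

In this section the deadline is an integer $T$, which can be scaled to $1$. Every length that we do not specify is zero.

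\subsection{Splitting a time window}

Fix integers $b\ge2$ and $w\ge1$, and let $K=3(b+1)^2(w+1)^b$. Let $\lambda\ge1$ and $\Lambda=b\lambda$, and let $\tau>0$ satisfy $K\tau\le1/4$. The $r$-th \emph{child} of $[0,\Lambda]$ is $[(r-1)\lambda,r\lambda]$. The $r$-th \emph{trimmed child} is $[(r-1)\lambda+K\tau,\,r\lambda-K\tau]$.

We are given some \emph{inner} machines and some jobs called \emph{passengers}. Each passenger has a \emph{type} $r\in[b]$, and there are at most $w$ passengers of each type.

\begin{definition}
A \emph{splitter of fragility $f$} puts \emph{entry} machines before the inner machines and \emph{exit} machines after them, and prescribes the passengers' lengths on these machines. It also adds at most $2b$ jobs, called \emph{guards}, which have length zero on the inner machines. Each guard is \emph{responsible} for at most $f$ children. We require two properties.
\begin{itemize}
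\item[(S1)] If a passenger of type $r$ and all guards responsible for child $r$ are scheduled within $[0,\Lambda]$, then the inner operations of the passenger lie in child $r$.
\item[(S2)] The entry and exit operations of all guards and passengers can be scheduled within $[\tau,\Lambda-\tau]$ as follows. Between its entry and exit operations, each passenger of type $r$ has the whole $r$-th trimmed child available, and each guard has an instant that is not interior to any trimmed child.
\end{itemize}
\end{definition}

\begin{lemma}[Wide splitter]\label{lem:wide}
There is a splitter of fragility $2$ with $2(b-1)$ machines.
\end{lemma}
\begin{proof}
The entry machines are $E_{b-1},\dots,E_1$ and the exit machines are $X_{b-1},\dots,X_1$, in this order. Guard $r\in[b-1]$ has length $r\lambda-\tau$ on $E_r$ and length $\Lambda-r\lambda-\tau$ on $X_r$. It is responsible for children $r$ and $r+1$. A passenger of type $r$ has length $3\tau$ on $E_{r-1}$ if $r>1$, and length $3\tau$ on $X_r$ if $r<b$.

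(S1) A guard has total length $\Lambda-2\tau$. Hence a passenger of type $r$ can neither precede guard $r-1$ on $E_{r-1}$ nor follow guard $r$ on $X_r$. So it leaves $E_{r-1}$ after time $(r-1)\lambda$, and starts on $X_r$ before time $r\lambda$. For $r=1$ and $r=b$, the missing bound is trivial.

(S2) Machine $E_r$ runs guard $r$ in $[\tau,r\lambda]$ and then type $r+1$ in $[r\lambda,r\lambda+3w\tau]$. Machine $X_r$ runs type $r$ in $[r\lambda-3w\tau,r\lambda]$ and then guard $r$ in $[r\lambda,\Lambda-\tau]$. The zero-length operations are placed as follows.
\begin{itemize}
\item Guard $r$ passes $E_i$ with $i>r$ at time $\tau$, and $X_i$ with $i<r$ at time $\Lambda-\tau$. It passes all machines between $E_r$ and $X_r$ at time $r\lambda$.
\item Type $r$ passes $E_i$ at time $\tau$ if $i\ge r$, and at time $(r-1)\lambda+3w\tau$ if $i<r-1$. It passes $X_i$ at time $r\lambda-3w\tau$ if $i>r$, and at time $\Lambda-\tau$ if $i<r$.
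\end{itemize}
Since $3w\tau\le K\tau\le\lambda/4$, none of these instants is interior to an operation on the entry or exit machine concerned, and (S2) follows.
\end{proof}

The second splitter uses two-stage flowshops in which (\ref{eq:path}) is almost tight at every guard.

\begin{lemma}[Narrow splitter]\label{lem:narrow}
There is a splitter of fragility $b$ with $4$ machines.
\end{lemma}
\begin{proof}
Every guard is responsible for every child. We describe the exit side, which has two machines $A$ and $D$, in this order, and $b$ guards. The entry side is its mirror image, obtained by reversing time, the machine order and the numbering of the types. It has $b$ guards of its own.

Put $g_r=3\tau(w+1)^{b-r}$ for $0\le r\le b$, and $\Delta=g_0$. Then $wg_r=g_{r-1}-g_r$ and $(b+1)^2\Delta=K\tau$. Define
\[
e_0=\tau,\qquad e_r=r\lambda-r(b+1-r)\Delta\quad(r\in[b]),\qquad e_{b+1}=\Lambda-\tau .
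\]
Guard $r\in[b]$ has length $\alpha_r=e_r-e_{r-1}$ on $A$ and length $\beta_r=e_{r+1}-e_r-wg_r$ on $D$. A passenger of type $r$ has length $0$ on $A$ and length $g_r$ on $D$.

We have $\alpha_1=\lambda-b\Delta-\tau$ and $\alpha_r=\lambda-b\Delta+2(r-1)\Delta$ for $r\ge2$. So the $\alpha_r$ are positive and increase in steps of at least $2\Delta$. Also $\beta_r\ge\lambda-(b+1)\Delta>0$ for $r<b$, and $\beta_b=b\Delta-\tau-3w\tau>0$. Telescoping gives
\begin{equation}\label{eq:tight}
\sum_{i\le r}\alpha_i=e_r-\tau,\qquad \sum_{i\ge r}\beta_i=\Lambda-e_r-g_{r-1}+2\tau .
\end{equation}
These two sums add up to $\Lambda+\tau-g_{r-1}$.

(S1) We first show that the guards visit $A$ in the order $1,\dots,b$. Otherwise, let $r$ be the first position that holds a guard $r'\ne r$, so that $r'>r$. At this position, the left side of (\ref{eq:path}) for the guards equals
\[
\Lambda+\tau-g_{r-1}+(\alpha_{r'}-\alpha_r)\ge\Lambda+\tau+\Delta,
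\]
which is impossible.

Now consider a passenger of type $r<b$. If it followed guard $r+1$ on $A$, then the left side of (\ref{eq:path}) at that guard would be $(\Lambda+\tau-g_r)+g_r>\Lambda$. So the passenger passes $A$ no later than guard $r+1$ starts there. By (\ref{eq:tight}), this start time is at most
\[
\Lambda-\alpha_{r+1}-\sum_{i\ge r+1}\beta_i=e_r+g_r-2\tau\le r\lambda .
\]
Hence its inner operations end by time $r\lambda$. This is trivially true for $r=b$ as well. By symmetry, they start no earlier than $(r-1)\lambda$.

(S2) Run guard $r$ on $A$ in $[e_{r-1},e_r]$ and on $D$ in $[e_r,e_{r+1}-wg_r]$. Type $r$ passes $A$ at time $e_r\ge r\lambda-K\tau$ and uses $D$ in $[e_{r+1}-wg_r,e_{r+1}]$. The exit guards pass the entry and inner machines at time $\tau$. The entry side is scheduled symmetrically.
\end{proof}

\subsection{Nesting the splitters}

Fix one of the two splitters, and let $f\in\{2,b\}$ be its fragility. Let $L\ge1$, $T=b^L$ and $0<\tau\le1/4$. Dividing $[0,T]$ repeatedly into $b$ equal children gives a tree of depth $L$, whose leaves are unit intervals. For a node at depth $\ell$, \emph{trimming} removes a length $\tau_\ell=\tau K^{\ell-L}$ from both ends.

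We start with some \emph{core} machines and, for each leaf, at most three jobs called its \emph{residents}. There may also be \emph{free} jobs, which have length zero outside the core. We surround the core by $L$ layers of entry and exit machines, with layer $0$ outermost.

Each node $v$ at depth $\ell<L$ gets its own splitter, on the machines of layer $\ell$ and with parameter $\tau_\ell$. Its inner machines are those of the deeper layers and the core. Its passengers of type $r$ are the guards and residents belonging to the subtree of its $r$-th child. There are at most $4T$ guards and $3T$ residents in all, so we take $w=7T$.

The \emph{rank} of a guard of $v$ is the length of a child of $v$. The ranks in one layer sum to at most $2T$, so all ranks sum to at most $2LT$.

Given a schedule, call a node \emph{protected} if it is the root, or if its parent is protected and all guards of the parent that are responsible for it are scheduled. Thus omitting a guard of rank $\lambda$ makes at most $f\lambda$ leaves unprotected.

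\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item In every schedule within $[0,T]$, each scheduled resident of a protected leaf has its core operations in that leaf.
\item Suppose the core operations of all residents and of some free jobs are scheduled so that each operation lies in a trimmed leaf, and those of a resident lie in its own trimmed leaf. Then this extends to a schedule within $[0,T]$ of these jobs and all guards.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, let $v$ be a protected node at depth $\ell$. We claim that all scheduled jobs belonging to its subtree use the layers $\ell,\dots,L-1$ and the core only during $v$. This is clear for the root, and (S1) carries it from a node to each protected child.

For the second part, use the schedule of (S2) at every internal node. Different nodes of one depth use disjoint time intervals. Each passenger has its trimmed child available, and its operations on the deeper layers and the core lie there. Each guard passes its inner machines at the instant given by (S2). This causes no conflict, since every operation of positive length on these machines lies in a trimmed node of the next depth. Free jobs pass all entry machines at time $0$ and all exit machines at time $T$.
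\end{proof}

This already shows that Theorem~\ref{thm:few} has the right form.

\begin{theorem}\label{thm:many}
There are instances of $(1,k)$-Flowshop-Packing in which every feasible schedule of profit at least $(1-\epsilon)\OPT$ needs
\begin{enumerate}
\item $\Omega\big((1/\epsilon)^{\lfloor (k-2)/4\rfloor}\big)$ transfer times, for each fixed $k\ge6$ and $\epsilon\to0$;
\item $\Omega\big(k^{\lfloor 1/(12\epsilon)\rfloor}\big)$ transfer times, for each fixed $\epsilon\le1/12$ and $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take two core machines and $\tau=1/4$. Give each leaf one resident, with profit $1$ and length $1/4$ on each core machine. Give a guard of rank $\lambda$ the profit $f\lambda$. By Lemma~\ref{lem:tree}, all jobs can be scheduled, and their profit is at most $3fLT$.

Suppose $\epsilon fL\le1/6$. A schedule of profit at least $(1-\epsilon)\OPT$ then omits profit at most $T/2$. So at least $T/2$ leaves are protected and have their resident scheduled. Each of these leaves has a transfer time in its interior.

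For the first bound, use narrow splitters with $L=\lfloor(k-2)/4\rfloor$ and $b=\lfloor 1/(6\epsilon L)\rfloor$. For the second, use wide splitters with $L=\lfloor1/(12\epsilon)\rfloor$ and $b=\lfloor (k-2)/(2L)\rfloor$. Unused stages are appended at the end, with all lengths zero.
\end{proof}

\subsection{Encoding a constraint satisfaction problem}

An \emph{$h$-CSP} is a binary CSP whose multigraph is bipartite and $d$-regular, with $h$ variables on each side. Here $d\ge2$ is the absolute constant provided by the next lemma. Its proof uses the standard device of grouping variables; compare~\cite[Appendix A]{BGKM}.

\begin{lemma}\label{lem:csp}
There are constants $d\ge2$ and $0<\gamma<1$ such that the following holds. Given a CNF formula of size $\nu$ and an integer $16\le h\le\nu$, one can write down an $h$-CSP in time $2^{\nu\polylog(\nu)/\sqrt h}$. It is satisfiable if the formula is, and has gap $\gamma$ otherwise.
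\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:dinur}(1), and let $y$ be the number of constraints. Divide the at most $2y$ variables that occur into $g=\lfloor\sqrt h/2\rfloor$ groups of almost equal size. Regard each group as one variable over an alphabet of size $2^{O(\lceil y/g\rceil)}$. Assign each constraint to a pair of distinct groups that contains its variables. If a pair receives $x$ constraints, replace them by $\lceil xg^2/y\rceil$ copies of their conjunction. This gives at most $2g^2$ constraints. If the formula is unsatisfiable, every labelling violates at least $\gamma_0g^2$ of them.

Theorem~\ref{thm:dinur}(2) now gives a $d_0$-regular CSP with $h'\le4g^2\le h$ variables. Take a left and a right copy of each variable. Impose each constraint between the two sides in both directions, and join the two copies of each variable by an equality. The degree is $d=d_0+1$. If the labels of the left copies violate an old constraint $uv$, then either the new constraint from left $u$ to right $v$ or the equality at $v$ is violated. So the gap falls by at most a constant factor.

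Finally, take $\lfloor h/h'\rfloor$ disjoint copies, and fill up with pairs of variables joined by $d$ constraints that always hold. This at most halves the gap.
\end{proof}

Put $\delta=\gamma/(32d)$ and $c_0=\delta/(60d)$. Let $b$ be a multiple of $4$, and let $T=b^L$ and $h=T/4$. Consider an $h$-CSP over the alphabet $\{0,\dots,S-1\}$. We turn it into a flowshop instance with four core machines $P_1,\dots,P_4$.

\paragraph{Cells and codes}
Number the left variables $1,\dots,h$ and the right variables $h+1,\dots,2h$. Variable $u$ owns the \emph{cell} $[2u-2,2u]$, which consists of two leaves. Its \emph{first} and \emph{second machine} are $P_1,P_2$ if $u$ is a left variable, and $P_3,P_4$ otherwise.

Number the constraints at each variable by \emph{ports} $0,\dots,d-1$. With $B=dS+1$, define the code of port $i$ and label $\sigma$, and a target value, by
\[
\kappa(i,\sigma)=\sigma B^i+(S-\sigma)B^{(i+1)\bmod d}+B^{d+i},\qquad \kappa^*=\sum_{i=0}^{d-1}\big(SB^i+B^{d+i}\big).
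\]
Adding $d$ codes causes no carries in base $B$. Hence $d$ codes sum to $\kappa^*$ if and only if their ports are all different and their labels are all equal. All codes, and $\kappa^*$, are less than $B^{2d}$. Put
\[
W=(d+1)B^{2d},\qquad \mu=\frac4{4d+1},\qquad \eta=\frac{\mu}{8W^{2h+1}},\qquad\tau=\frac\eta5 .
\]
Then $d\mu=1-\mu/4$, and
\begin{equation}\label{eq:W}
W^{a+1}>dW^a+B^{2d}\qquad\text{for all }a\ge0 .
\end{equation}

\paragraph{Free jobs}
There is one free job for each constraint and each pair of labels that satisfies it. Let $u$ be either endpoint of the constraint, with port $i$ and label $\sigma$. On the first and second machine of $u$, the job has lengths
\[
\mu+\eta\big(W^u+\kappa(i,\sigma)\big)\qquad\text{and}\qquad\mu+\eta\big(W^{2h+1-u}-\kappa(i,\sigma)\big).
\]
All four of its core operations are longer than $\mu$.

\paragraph{Residents}
The numbers
\[
x_u=d\mu+\eta(dW^u+\kappa^*),\qquad y_u=d\mu+\eta(dW^{2h+1-u}-\kappa^*)
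\]
lie in $[1-\mu/4,\,1-\mu/8]$. The first leaf of cell $u$ has a resident with lengths $(1-2\tau-x_u,\;x_u)$ on the two machines of $u$. The second leaf has a resident with lengths $(y_u,\;1-2\tau-y_u)$ on them. For each of the other two core machines, each leaf also has a resident of length $1-2\tau$ on that machine.

\paragraph{Profits}
We add the nested splitters around this core. A free job has profit $1$, a resident has profit $4d$, and a guard of rank $\lambda$ has profit $4df\lambda$. Let $P^*$ be $dh$ plus the profit of all residents and guards. Since $fL\ge2$,
\begin{equation}\label{eq:P}
P^*\le dh+12dT+8dfLT\le60\,dfLh .
\end{equation}
All numbers have $\poly(T,\log S)$ bits, so the instance can be built in time $\poly(T,S)$.

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item If the $h$-CSP is satisfiable, then $\OPT\ge P^*$.
\item If it has gap $\gamma$, then $\OPT<P^*-\delta h$.
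\end{enumerate}
\end{lemma}
\begin{proof}
When discussing a cell, we shift time so that the cell is $[0,2]$.

For the first part, select the $dh$ free jobs that agree with a satisfying labelling. Run each resident without waiting through its trimmed leaf. In cell $u$, this leaves $[1-\tau-x_u,1-\tau]$ idle on the first machine of $u$, and $[1+\tau,1+\tau+y_u]$ idle on the second. The $d$ selected jobs at $u$ fill these two intervals exactly. All left cells precede all right cells, so each free job visits $P_1,\dots,P_4$ in order. Now apply Lemma~\ref{lem:tree}(2).

For the second part, suppose a feasible schedule has profit at least $P^*-\delta h$. We construct a labelling that violates less than a $\gamma$ fraction of the constraints.

\emph{Step 1: slots.} Call a cell \emph{intact} if both its leaves are protected and all six of its residents are scheduled. By Lemma~\ref{lem:tree}(1), each of these residents does its core work, of total length $1-2\tau$, inside its leaf. On each core machine, two of them have positive length. The earlier of these two operations starts by time $\mu/4$, and the later one ends no earlier than $2-\mu/4$. The space between them is at most $x_u+4\tau$ on the first machine of $u$, at most $y_u+4\tau$ on the second, and at most $4\tau$ on the other two. We call the first two spaces the \emph{first} and \emph{second slot} of $u$.

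Consequently, a core operation of a free job whose midpoint is in an intact cell lies in a slot of that cell. A slot holds at most $d$ such operations, since $(d+1)\mu>1$. Call it \emph{full} if it holds $d$.

For the jobs $j$ in a full slot of $u$, let $u_j$ be the endpoint on the same side as $u$, and let $\kappa_j$ be the code at that endpoint. Since $4\tau<\eta$, integrality gives
\begin{align}
\sum_j(W^{u_j}+\kappa_j)&\le dW^u+\kappa^* &&\text{in a full first slot,}\label{eq:s1}\\
\sum_j(W^{2h+1-u_j}-\kappa_j)&\le dW^{2h+1-u}-\kappa^* &&\text{in a full second slot.}\label{eq:s2}
\end{align}
All summands are positive. By (\ref{eq:W}), every $u_j$ is at most $u$ in the first case, and at least $u$ in the second.

\emph{Step 2: most jobs use only full slots.} Let $z$ be the number of cells that are not intact. The omitted guards and residents have profit at least $4dz$. So the number $Y$ of scheduled free jobs satisfies
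\[
Y\ge dh-\delta h+4dz .
\]
On one core machine, a cell contains at most $2/\mu+1\le3d$ midpoints of operations of free jobs. Hence the slots of that machine hold at least $Y-3dz\ge dh-\delta h+dz$ of these operations. The machine has at most $h$ slots. It follows that $dz\le\delta h$, and that at most $\delta h$ of its slots are not full.

Call a scheduled free job \emph{regular} if its four core operations all lie in full slots. The number of irregular ones is at most $4(3dz+d\delta h)\le10d\delta h$.

\emph{Step 3: the labelling.} Suppose a regular job with left endpoint $u$ uses the first slot of $u'$ on $P_1$ and the second slot of $u''$ on $P_2$. Step 1 gives $u''\le u\le u'$, while the order of its operations gives $u'\le u''$. So it uses the two slots of $u$. The same holds for its right endpoint.

Call a variable $u$ \emph{clean} if it has a full first slot in which all $d$ jobs are regular. These jobs have endpoint $u$, and they also fill the second slot of $u$. Then (\ref{eq:s1}) and (\ref{eq:s2}) give $\sum_j\kappa_j=\kappa^*$. So the jobs use different ports and agree on a label, which we give to $u$. The other variables are labelled arbitrarily.

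A regular job with an endpoint that is not clean shares a slot on $P_1$ or $P_3$ with an irregular job. There are at most $2d\cdot10d\delta h$ such jobs. The number of regular jobs with two clean endpoints is therefore at least
\[
dh-(1+10d+20d^2)\delta h\ge dh-26d^2\delta h>(1-\gamma)dh .
\]
These jobs belong to different constraints, because the ports at a clean variable are different. The labelling satisfies all of these constraints, so the CSP does not have gap $\gamma$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume SH. There is an absolute constant $c>0$ such that, for every constant $C$, $(1,k)$-Flowshop-Packing with positive lengths has no deterministic $(1-\epsilon)$-approximation algorithm of any of the following kinds:
\begin{enumerate}
\item for some fixed $k\ge8$, one that takes $\epsilon$ as input and runs in time $O\big(2^{(1/\epsilon)^C}|I|^{(1/\epsilon)^{ck}}\big)$;
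\item for some fixed $\epsilon\le c$, one that handles all $k$ and runs in time $O\big(2^{k^C}|I|^{k^{c/\epsilon}}\big)$;
\item one that handles all $k$, with $\epsilon=1/k$, and runs in time $O\big(2^{2^{C/\epsilon}}|I|^{2^{c/\epsilon}}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\epsilon fL\le c_0$, then $\epsilon P^*\le\delta h$ by (\ref{eq:P}). By Lemma~\ref{lem:red}, a $(1-\epsilon)$-approximation then distinguishes satisfiable $h$-CSPs from those with gap $\gamma$. Counting machines, this applies whenever
\[
\text{(narrow)}\quad k\ge4L+4,\ \ \epsilon bL\le c_0,\qquad\text{or}\qquad
\text{(wide)}\quad k\ge2bL+4,\ \ 2\epsilon L\le c_0 .
\]
Unused stages are appended with length zero, and Lemma~\ref{lem:pos} makes all lengths positive.

Let $c=c_0/12$, and let $\theta>0$ be a small constant. Given a formula of large size $\nu$, choose the parameters in the three cases as follows.
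\begin{enumerate}
\item Use narrow splitters with $L=\lfloor k/4\rfloor-1\ge k/11$, $b=4\lceil\nu^{\theta/L}\rceil$ and $1/\epsilon=\lceil bL/c_0\rceil$.
\item Use wide splitters with $L=\lfloor c_0/(2\epsilon)\rfloor\ge c_0/(4\epsilon)$, $b=4\lceil\nu^{\theta/L}\rceil$ and $k=2bL+4$.
\item Use narrow splitters with $b=4$, $L=\lceil\theta\log_4\nu\rceil$ and $k=1/\epsilon=\lceil4L/c_0\rceil$.
\end{enumerate}
In each case $T=b^L=\Theta(\nu^\theta)$. The supposed running time is at most $2^{O(T^{C'})}|I|^{O(T^{1/3})}$, for a constant $C'\ge1$ that does not depend on $\theta$. Choose $\theta\le1/(2C')$.

Apply Lemma~\ref{lem:csp} with $h=T/4$, and build the flowshop instance. Its size and its construction time are at most $2^{\nu\polylog(\nu)/\sqrt T}$. The algorithm would therefore decide the formula in time
\[
2^{O(\sqrt\nu)}\cdot2^{\nu^{1-\theta/6}\polylog(\nu)},
\]
which contradicts SH.
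\end{proof}

\section{Conclusion}\label{sec:con}

Under a hard deadline, the stages of a flowshop cost much more than the constraints of a knapsack. A few additional stages let an instance subdivide every time window it has already built, so their effect is multiplicative. Assuming SH and allowing factors up to $2^{\poly(k/\epsilon)}$, the best exponent for one flowshop is $(1/\epsilon)^{\Theta(k)}$ for fixed $k\ge8$, and $k^{\Theta(1/\epsilon)}$ for small fixed $\epsilon$. The following questions remain.
\begin{enumerate}
\item For $k=1/\epsilon$, the exponent lies between $2^{\Omega(k)}$ and $k^{O(k)}$. Which is correct? Our two splitters suggest $\binom{k+1/\epsilon}{k}^{\Theta(1)}$ as the answer for all large $k$ and $1/\epsilon$.
\item What is the constant in $(1/\epsilon)^{\Theta(k)}$, and what happens for $3\le k\le7$, where Theorem~\ref{thm:lower} says nothing?
\item Theorem~\ref{thm:lower} does not exclude a smaller exponent at the price of an arbitrarily large factor depending on $k$ and $\epsilon$. Lemma~\ref{lem:red} holds for each fixed $b$ and $L$, so any lower bound for gap CSPs with a fixed number of variables would transfer. Can such a factor be handled under an assumption about an exact problem, such as finding cliques?
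\end{enumerate}

\end{document}
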